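# Sharp Lyapunov conditions for local integral input-to-state stability of non-autonomous infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which locally integrable coefficients in the inequality $\dot V\le-g_1(t)\theta_1(V)+g_2(t)\theta_2(V)+g_3(t)\phi(\|u\|)$ guarantee local integral input-to-state stability (LiISS) for all systems in Banach spaces whose bounded solutions can be continued. Here $V$ is coercive and decrescent, $\theta_1,\theta_2$ are positive definite and locally Lipschitz, $\theta_1$ is increasing, $\theta_2=o(\theta_1)$ at zero, and $g_2,g_3\ge0$. LiISS is required from every initial time, with a common radius, overshoot bound, and gains. The criterion is that the primitive of $g_1$ tends to infinity with bounded drops and that, over the intervals on which $\int g_1\le1$, the function $g_2$ is bounded in $L^1$ and $g_3$ is uniformly integrable. This replaces the pointwise hypotheses $0\le g_2\le g_1$ and $g_3\equiv1$ of Bi, Deng, Zheng, and Zhu by optimal ones. A converse Lyapunov theorem is proved for systems whose solutions can be concatenated. Finally, we characterize the same stability property in $L^2$ for an $N$-dimensional parabolic equation with time-varying coefficients and a source of power $m$. For constant positive coefficients, it holds if and only if $m\le1+4/N$.

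*Key words:* integral input-to-state stability, non-autonomous system, comparison principle, Lyapunov method, parabolic equation

## 1 Introduction

Integral input-to-state stability (iISS), due to Sontag [1], bounds the state of a system by a decaying transient and the energy of the input. For finite-dimensional autonomous systems, it was characterized by dissipation inequalities in [2]. A local precursor for additive inputs is the integral stability of Vrkoč [3].

In infinite dimensions, iISS has been studied for bilinear systems in [4] and, by means of Orlicz spaces, for linear systems in [5]. Converse Lyapunov theorems for local and global input-to-state stability of autonomous systems were proved in [6] and [7], respectively. For non-autonomous systems, a characterization of iISS that is uniform in time was given in [8], and Lyapunov methods were developed in [9].

The closest work to ours is that of Bi, Deng, Zheng, and Zhu [10], who introduced local iISS (LiISS) in order to treat superlinear terms. Their main theorem derives LiISS from a continuously differentiable functional satisfying

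$$\alpha_1(\|x\|_X)\le V(t,x)\le\alpha_2(\|x\|_X),\tag{1}$$

$$\dot V\le-g_1(t)\vartheta_1(\|x\|_X)+g_2(t)\vartheta_2(\|x\|_X)+\phi(\|u\|_U),\tag{2}$$

where $\int_0^\infty g_1=\infty$, $0\le g_2\le g_1$, and $\vartheta_2\le\vartheta_1$ near zero. The last inequality has to be read as strict; see Remark 2. Thus the dissipation must dominate the superlinear term at every instant, it may never change sign, and the coefficient of the input must be bounded.

Some of these restrictions have been relaxed in other settings. Sign-indefinite rates appear in [11,12], for inequalities that are linear in $V$ and have a constant input coefficient. The iISS theorem of [12] also requires uniform exponential decay. Perturbations bounded in the mean are classical for linear equations [13], and averaged bounds on unstable modes are used for switched systems [14]. To our knowledge, the coefficients for which an LiISS Lyapunov theorem is valid have not been characterized.

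We give such a characterization for the inequality

$$\dot V\le-g_1(t)\theta_1(V)+g_2(t)\theta_2(V)+g_3(t)\phi(\|u\|_U),\tag{3}$$

with Lipschitz rates, $\theta_2=o(\theta_1)$ at zero, and $g_2,g_3\ge0$. The idea is to measure $g_2$ and $g_3$ on intervals that carry at most one unit of dissipation, whatever their length. We call a system *equi-LiISS* if it is LiISS from every initial time with a common radius, overshoot bound, and gains. The speed of decay may depend on the initial time.

The contributions are as follows.

(i) Three explicit conditions on $g_1,g_2,g_3$, independent of $\theta_1,\theta_2,\phi$, are necessary and sufficient for (1) and (3) to imply equi-LiISS of all systems whose bounded solutions can be continued (Theorem 1). They remain necessary for LiISS from time zero alone if, for instance, $g_3\equiv1$ and $g_1$ is bounded above. The resulting estimate also covers inputs of infinite total energy.

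(ii) Every equi-LiISS system whose solutions can be concatenated admits such a functional (Theorem 2). The functional is Lipschitz in the state when the flow is.

(iii) For a semilinear parabolic equation with a power source, we give a necessary and sufficient condition on the time-varying coefficients for equi-LiISS in $L^2$ (Proposition 4).

Section 2 contains the comparison principles. Section 3 treats abstract systems, Section 4 presents an ODE and a PDE example, and Section 5 concludes.

**Notation** The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. We write $r_+:=\max\{r,0\}$, $\mathrm{id}$ for the identity, and $|E|$ for the Lebesgue measure of $E$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $\|\cdot\|:=\|\cdot\|_2$.

## 2 Sharp comparison principles for ODEs with time-varying coefficients

Throughout, $g_1,g_2,g_3$ are locally integrable on $\mathbb R_{\ge0}$, $g_2,g_3\ge0$, and the following assumption holds.

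**(A)** $\phi\in\mathcal K$; $\theta_1\in\mathcal K$ has Lipschitz constant $L$; $\theta_2$ is locally Lipschitz on $\mathbb R_{\ge0}$ and positive on $\mathbb R_{>0}$; and $\theta_2(r)/\theta_1(r)\to0$ as $r\to0^+$.

Only small arguments matter in the local results. Hence $\theta_1(r)=r^p$ and $\theta_2(r)=r^q$ with $1\le p<q$ are covered after modifying $\theta_1$ for large $r$.

An interval $[s,t]\subset\mathbb R_{\ge0}$ is called a *window* if $\int_s^tg_1\le1$. Let $\mathcal W$ be the set of windows. The conditions on the coefficients are:

**(C1)** $\displaystyle\lim_{t\to\infty}\int_0^tg_1=+\infty$ and $\displaystyle B:=\sup_{0\le s\le t}\Big(-\int_s^tg_1\Big)<\infty$;

**(C2)** $\displaystyle\sup_{I\in\mathcal W}\int_Ig_2<\infty$;

**(C3)** $\displaystyle\lim_{K\to\infty}\sup_{I\in\mathcal W}\int_I(g_3-K)_+=0$.

For a measurable, locally bounded $v\ge0$, consider

$$\dot y=-g_1(t)\theta_1(y)+g_2(t)\theta_2(y)+g_3(t)\phi(v(t)).\tag{4}$$

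A bounded measurable $y\ge0$ on a compact interval is a *subsolution* if, for all $s\le t$, the increment $y(t)-y(s)$ is at most the integral of the right-hand side over $[s,t]$. *Supersolutions* satisfy the reverse inequality.

We begin with four lemmas. The first is standard, and its proof is included because continuity is not assumed.

**Lemma 1.** *If $y$ is a subsolution and $z$ is a supersolution on $[a,b]$ with $y(a)\le z(a)$, then $y\le z$.*

*Proof:* The difference $D:=y-z$ satisfies $D(t)-D(s)\le\int_s^tk|D|$ with an integrable $k\ge0$. Suppose that $D(t)>0$, and let $s:=\sup\{\tau\in[a,t]:D(\tau)\le0\}$. Letting the lower limit of integration tend to $s$ through this set gives $D(\tau)\le\int_s^\tau kD$ on $[s,t]$. Gronwall's inequality yields $D(t)\le0$, a contradiction. ∎

Let $\Phi_\tau$, $\tau\in\mathbb R$, be the flow of $\dot z=\theta_1(z)$ on $\mathbb R_{\ge0}$. Both $\Phi_\tau$ and its inverse $\Phi_{-\tau}$ have Lipschitz constant $e^{L|\tau|}$, so

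$$e^{-L|\tau|}\le\Phi_\tau'(r)=\frac{\theta_1(\Phi_\tau(r))}{\theta_1(r)}\le e^{L|\tau|},\qquad r>0.\tag{5}$$

**Lemma 2.** *Let $g$ and $w\ge0$ be integrable on $[a,b]$, and suppose that $p(t):=\int_a^tg$ satisfies $|p|\le P$. Then the solution of $\dot z=-g\theta_1(z)+w$ with $z(a)\ge0$ satisfies*

$$e^{-2LP}\int_a^tw\le z(t)-\Phi_{-p(t)}(z(a))\le e^{2LP}\int_a^tw.$$

*Proof:* By continuous dependence, we may assume that $z(a)>0$, so that $z>0$. The function $\zeta(t):=\Phi_{p(t)}(z(t))$ satisfies $\dot\zeta=w\,\theta_1(\zeta)/\theta_1(z)$. By (5), $\zeta(t)-z(a)$ lies between $e^{-LP}\int_a^tw$ and $e^{LP}\int_a^tw$. Apply $\Phi_{-p(t)}$ and use (5) again. ∎

The next lemma constructs the input gain. It is a variant of de la Vallée Poussin's criterion for uniform integrability.

**Lemma 3.** *Under (C3), there exist $\gamma\in\mathcal K$ and constants $C_\varepsilon>0$ such that*

$$\int_Ig_3\phi(v)\le\varepsilon+C_\varepsilon\int_I\gamma(v)\tag{6}$$

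*for all $\varepsilon>0$, $I\in\mathcal W$, and $v\ge0$. Consequently, $\int_Ig_3\phi(v)\le\omega\big(\int_I\gamma(v)\big)$ for some $\omega\in\mathcal K_\infty$. If $g_3$ is bounded, one can take $\gamma=\phi$.*

*Proof:* Choose $1\le K_1\le K_2\le\cdots$ such that $\int_I(g_3-K_j)_+\le2^{-j}$ for all $I\in\mathcal W$. Put

$$\phi_j:=\min\{1,(\phi-j+1)_+\},\qquad\gamma:=\sum_{j\ge1}K_j\phi_j.$$

The sum is locally finite and $\sum_j\phi_j=\phi$, so $\gamma\in\mathcal K$. For $n\ge1$,

$$g_3\phi_j(v)\le(g_3-K_{\max\{j,n\}})_++K_nK_j\phi_j(v).$$

Summing over $j$ and integrating gives $\int_Ig_3\phi(v)\le(n+1)2^{-n}+K_n\int_I\gamma(v)$, which proves (6).

The function $\eta\mapsto\inf_{\varepsilon>0}(\varepsilon+C_\varepsilon\eta)$ is concave and nondecreasing, and it tends to $0$ at $0$. Adding $\mathrm{id}$ to it gives $\omega$. The last assertion is immediate. ∎

Assume (C1). For $t\ge t_0\ge0$ and integers $k\ge0$, define

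$$G(t_0,t):=\max_{t_0\le\tau\le t}\int_{t_0}^\tau g_1,\qquad t_k:=\min\Big\{\tau\ge t_0:\int_{t_0}^\tau g_1=k\Big\},\qquad I_k:=[t_k,t_{k+1}].$$

Then $t_k\uparrow\infty$, each $I_k$ is a window, and

$$-B\le\int_{t_k}^tg_1\le1,\qquad G(t_0,t)\le k+1,\qquad t\in I_k.\tag{7}$$

Estimates on single windows are joined by a discrete-time stability argument (cf. [15]).

**Lemma 4.** *Assume (C1). Let $\Lambda\ge1$, $r_1>0$, and $\rho\in\mathcal K_\infty$ with $\mu:=\mathrm{id}-\rho\in\mathcal K$. There exist $r_2>0$, $\beta\in\mathcal{KL}$, and $\chi\in\mathcal K_\infty$, depending only on $\Lambda,r_1,\rho$, with the following property.*

*Let $y:[t_0,T]\to\mathbb R_{\ge0}$ and $\Delta\ge0$ satisfy $y(t_0),\Delta\le r_2$. Suppose that, whenever $t_k\le T$ and $y(t_k)+\Delta\le r_1$,*

$$y\le\Lambda(y(t_k)+\Delta)\ \text{ on }I_k\cap[t_0,T],\qquad y(t_{k+1})\le\rho(y(t_k))+\Lambda\Delta\ \text{ if }t_{k+1}\le T.\tag{8}$$

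*Then $y(t_k)+\Delta\le r_1$ for all $t_k\le T$, and $y(T)\le\beta(y(t_0),G(t_0,T))+\chi(\Delta)$.*

*Proof:* Choose $r_2\le r_1/2$ with $2\Lambda r_2\le\mu(r_1/2)$. Let

$$\bar\rho:=\tfrac12(\mathrm{id}+\rho),\qquad c:=\mu^{-1}(2\Lambda\Delta),\qquad M_k:=\max\{\bar\rho^{\,k}(y(t_0)),c\}\le r_1/2,$$

where $\bar\rho^{\,k}$ is the $k$th iterate. Since $M_k\ge c$,

$$\rho(M_k)+\tfrac12\mu(c)\le\bar\rho(M_k)\le M_{k+1}.\tag{9}$$

By (8), (9), and induction, $y(t_k)\le M_k$. If $T\in I_k$, it follows that $y(T)\le\Lambda(\bar\rho^{\,k}(y(t_0))+c+\Delta)$.

Interpolating $\bar\rho^{\,k}(r)$ linearly in $k$ gives $\bar\beta\in\mathcal{KL}$. By (7) and $\bar\rho\ge\mathrm{id}/2$,

$$\bar\rho^{\,k}(r)\le2\bar\rho^{\,k+1}(r)\le2\bar\beta(r,G(t_0,T)).$$

Take $\beta:=2\Lambda\bar\beta$ and any $\chi\in\mathcal K_\infty$ with $\chi(\Delta)=\Lambda(\mu^{-1}(2\Lambda\Delta)+\Delta)$ on $[0,r_2]$. ∎

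With $\gamma$ from Lemma 3, define the largest energy per window,

$$[v]_{s,t}:=\sup_{I\in\mathcal W}\int_{I\cap[s,t]}\gamma(v)\le\int_s^t\gamma(v).$$

**Proposition 1.** *Under (C1)–(C3), there exist $r>0$, $\beta\in\mathcal{KL}$, and $\sigma\in\mathcal K_\infty$ such that every subsolution of (4) on any interval $[t_0,T]$ with $y(t_0)\le r$ and $[v]_{t_0,T}\le r$ satisfies*

$$y(T)\le\beta(y(t_0),G(t_0,T))+\sigma([v]_{t_0,T}).\tag{10}$$

*If $g_2\equiv0$, such an estimate holds without any smallness condition, with $\int_{t_0}^T\gamma(v)$ in place of $[v]_{t_0,T}$.*

*Proof:* By (C2), there is $\lambda>0$ with $\lambda\int_Ig_2\le1/2$ on all windows. Put $\Lambda:=e^{2L(B+1)}$, and choose $r_1>0$ such that $\theta_2\le\lambda\theta_1$ on $[0,\Lambda r_1]$. Let $\rho:=\Phi_{-1/2}$. Then

$$\mu(s)=s-\rho(s)=\int_0^{1/2}\theta_1(\Phi_{-\tau}(s))\,d\tau$$

is of class $\mathcal K$.

Set $\Delta:=\omega([v]_{t_0,T})$. On $I_k\cap[t_0,T]$, let $z$ solve

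$$\dot z=-(g_1-\lambda g_2)\theta_1(z)+g_3\phi(v),\qquad z(t_k)=y(t_k).$$

By (7), the function $p(t):=\int_{t_k}^t(g_1-\lambda g_2)$ satisfies $|p|\le B+1$ on $I_k$ and $p(t_{k+1})\ge1/2$. Lemmas 2 and 3 show that $z$ satisfies (8).

If $y(t_k)+\Delta\le r_1$, then $z\le\Lambda r_1$, so $z$ is a supersolution of (4). By Lemma 1, $y\le z$, and hence $y$ satisfies (8). Lemma 4 gives (10) with $r:=\min\{r_2,\omega^{-1}(r_2)\}$ and $\sigma:=\chi\circ\omega$.

Now let $g_2\equiv0$. Fix any $c>0$, and put $\varepsilon:=\mu(c)/(2\Lambda)\le c$ and $\eta_k:=\int_{I_k\cap[t_0,T]}\gamma(v)$. The preceding argument and (6) give (8) without any smallness condition, with $\varepsilon+C_\varepsilon\eta_k$ in place of $\Delta$. Define $M_k$ as in Lemma 4, using this $c$. Since $\rho$ and $\mu$ are increasing, $\rho$ is $1$-Lipschitz. Thus (9) gives

$$y(t_k)\le M_k+\Lambda C_\varepsilon\sum_{j<k}\eta_j.$$

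Therefore

$$y(T)\le\beta(y(t_0),G(t_0,T))+2\Lambda c+\Lambda^2C_\varepsilon\int_{t_0}^T\gamma(v).$$

Taking the infimum over $c$ produces a $\mathcal K_\infty$ gain, as in Lemma 3. ∎

We now prove that the conditions are necessary.

**Proposition 2.** *Suppose that there exist $R>0$, $\beta\in\mathcal{KL}$, $\sigma\in\mathcal K_\infty$, and $\gamma\in\mathcal K$ such that, for $y(0)\in[0,R]$ and continuous $v\ge0$ with $\int_0^\infty\gamma(v)\le R$, the solution of (4) is global and*

$$y(t)\le\beta(y(0),t)+\sigma\Big(\int_0^t\gamma(v)\Big).\tag{11}$$

*Suppose also that one of the following holds, where $C>0$ is a constant:*

*(a) there is $\delta\in(0,1)$ such that, for $v\equiv0$ and every $s\ge1$, the solution with $y(s)=\delta$ stays strictly below $1$ on $[s,\infty)$;*

*(b) $1+(g_1)_+\le Cg_3$ a.e.;*

*(c) $g_3\equiv1$, $\phi\in\mathcal K_\infty$, and $\gamma\le C\phi$.*

*Then (C1)–(C3) hold.*

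*Proof:* **Step 1: each of (b) and (c) implies (a).** Fix $\eta\in(0,R]$ with $\sigma(\eta)<1$. A solution with $y(0)=0$ and $\int_0^\infty\gamma(v)\le\eta$ stays below $1$ and is a supersolution of the unforced equation. By Lemma 1, it suffices to find, for every $s\ge1$, such a solution with $y(s)\ge\delta$, where $\delta>0$ is independent of $s$.

In case (b), put $\ell:=\min\{1,\eta/(2\gamma(1))\}$. Take a continuous $v$ with values in $[0,1]$, equal to $1$ on $[s-\ell,s]$ and supported in an interval of length $2\ell$. Choose $r_*>0$ with $2C\theta_1(r_*)\le\phi(1)$. At almost every point of $[s-\ell,s]$ where $y\le r_*$,

$$\dot y\ge\tfrac12g_3\phi(1)\ge\phi(1)/(2C).$$

Hence $y(s)\ge\min\{r_*,\ell\phi(1)/(2C)\}$.

In case (c), choose $\ell\in(0,1]$ with $\theta_1(1)\int_{s-\ell}^s|g_1|\le\eta/(2C)$. Since $\phi$ is unbounded, there is a continuous $v$ supported in $[s-\ell,s]$ with $\int\phi(v)=\eta/C$. Integrating (4) gives $y(s)\ge\eta/(2C)$.

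**Step 2: proof of (C1) and (C2).** Let $\lambda:=\min_{[\delta,1]}\theta_2/\theta_1>0$, and define $D>0$ by $\Phi_D(\delta)=1$. We claim that

$$\int_s^t(\lambda g_2-g_1)\le D,\qquad1\le s\le t.\tag{12}$$

Suppose otherwise. Move $s$ to a minimum point of the primitive on $[s,t]$, and then decrease $t$. We may thus assume that $p(\tau):=\int_s^\tau(\lambda g_2-g_1)$ satisfies $0\le p\le D=p(t)$.

The function $z:=\Phi_p(\delta)$ takes values in $[\delta,1]$ and solves $\dot z=(\lambda g_2-g_1)\theta_1(z)$. It is therefore a subsolution of the unforced equation, with $z(s)=\delta$ and $z(t)=1$. This contradicts (a) and Lemma 1.

By local integrability, (12) holds for all $0\le s\le t$ with a larger constant $D'$. Hence $B\le D'$, and $\int_Ig_2\le(D'+1)/\lambda$ on windows. Moreover, $\Phi_{-\int_0^tg_1}(R)$ is a subsolution of the unforced equation, so it tends to $0$ by (11). Thus $\int_0^tg_1\to\infty$.

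**Step 3: proof of (C3).** If (C3) fails, there is $\varepsilon>0$ such that, for every $n$, some window $I=[s,t]$ satisfies $\int_I(g_3-n)_+\ge2\varepsilon$. Choose a compact set $E\subset I\cap\{g_3>n\}$ with $\varepsilon\le\int_Eg_3\le2\varepsilon$. Then $|E|\le2\varepsilon/n$.

Take a continuous $v$ with values in $[0,1]$ such that $v=1$ on $E$ and $|\{v>0\}|\le3\varepsilon/n$. For large $n$, (11) applies to the solution with $y(0)=0$. On $I$, this solution is a supersolution of (4) with $g_2$ replaced by $0$, and $|\int_s^\tau g_1|\le B+1$. Lemmas 1 and 2 give

$$e^{-2L(B+1)}\phi(1)\varepsilon\le y(t)\le\sigma(3\gamma(1)\varepsilon/n).$$

This is impossible for large $n$. ∎

**Remark 1.** The alternatives (a)–(c) cannot simply be omitted. The equation $\dot y=-(1+t)y+(1+t)^{3/2}y^2+v$ violates (C2). However, $w:=(1+t)^{1/2}y$ solves

$$\dot w=-\Big(1+t-\frac1{2(1+t)}\Big)w+(1+t)w^2+(1+t)^{1/2}v.$$

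On the windows of this equation, $\int_Ig_2=\int_Ig_3^2\le2$, so its coefficients satisfy (C1)–(C3). Since $y\le w$ and $y(0)=w(0)$, Proposition 1 gives (11) for $y$.

## 3 Lyapunov criteria for the LiISS of non-autonomous infinite-dimensional systems

Let $X$ be a Banach space and $U$ a normed space. We consider

$$\dot x(t)=A(t)x(t)+F(t,x(t),u(t)),\tag{13}$$

where $A(t)$ may be unbounded and $F(t,\cdot,u)$ may be defined only on a subspace of $X$.

Fix any notion of solution, such as classical or mild, and any classes of admissible initial states and inputs. We assume that $\|u(\cdot)\|_U$ is measurable and locally bounded, that solutions are continuous in $X$, that restrictions of solutions are solutions, and that every solution extends to a maximal one. The system has the *continuation property* if all bounded maximal solutions are global.

### 3.1 The sharp LiISS Lyapunov theorem in Banach spaces

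**Definition 1.** System (13) is *LiISS at $t_0$* if there exist $R>0$, $\beta_{t_0}\in\mathcal{KL}$, $\sigma\in\mathcal K_\infty$, and $\gamma\in\mathcal K$ such that every maximal solution starting at $t_0$ with $\|x(t_0)\|_X\le R$ exists and satisfies

$$\|x(t)\|_X\le\beta_{t_0}(\|x(t_0)\|_X,t-t_0)+\sigma\Big(\int_{t_0}^t\gamma(\|u\|_U)\Big)\tag{14}$$

at each $t\ge t_0$ for which the integral is at most $R$.

The system is *LiISS* if this holds at $t_0=0$. It is *equi-LiISS* if this holds at all $t_0\ge0$ with the same $R,\sigma,\gamma$, and with $\beta_{t_0}(\cdot,0)\le\alpha_0$ for a single $\alpha_0\in\mathcal K_\infty$. If $R=\infty$ is allowed, it is *equi-iISS*.

LiISS in this sense implies LiISS in the sense of [10, Definition 1]. The latter already gives (11) for equation (4).

**Definition 2.** Let $r_0\in(0,\infty]$. A functional $V$ on $\mathbb R_{\ge0}\times\{\|x\|_X\le r_0\}$ is a *Lyapunov candidate* with data $(g_1,g_2,g_3,\theta_1,\theta_2,\phi,r_0)$ if:

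(i) inequality (1) holds with some $\alpha_1,\alpha_2\in\mathcal K_\infty$;

(ii) along every solution on a compact interval on which $\|x\|_X\le r_0$, the function $V(t,x(t))$ is a subsolution of (4) with $v=\|u\|_U$.

A candidate whose coefficients satisfy (C1)–(C3) is called an *LiISS Lyapunov functional* (LiISS-LF).

Condition (ii) is the integrated form of (3), so no differentiability is required. We can now state the main result.

**Theorem 1.** *Fix data satisfying (A). Let $\mathscr S$ be the class of all systems (13) that have the continuation property and admit a Lyapunov candidate with these data.*

*(i) Every system in $\mathscr S$ is equi-LiISS if and only if (C1)–(C3) hold.*

*(ii) Under (C1)–(C3), for each system in $\mathscr S$ there exist $R>0$, $\beta\in\mathcal{KL}$, and $\sigma\in\mathcal K_\infty$ with the following property. If $\|x(t_0)\|_X\le R$ and $[\|u\|_U]_{t_0,t}\le R$, then the maximal solution $x$ exists at $t$ and*

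$$\|x(t)\|_X\le\beta\big(\|x(t_0)\|_X,G(t_0,t)\big)+\sigma\big([\|u\|_U]_{t_0,t}\big).\tag{15}$$

*(iii) If $1+(g_1)_+\le Cg_3$ a.e. for some $C$, then every system in $\mathscr S$ is LiISS if and only if (C1)–(C3) hold. If $g_3\equiv1$ and $\phi\in\mathcal K_\infty$, then every system in $\mathscr S$ is LiISS with $\gamma=\phi$ if and only if (C1) and (C2) hold.*

*(iv) If $g_2\equiv0$ and $r_0=\infty$, then every system in $\mathscr S$ is equi-iISS if and only if (C1) and (C3) hold.*

*Proof:* Assume (C1)–(C3), and let $r,\hat\beta,\hat\sigma$ be given by Proposition 1. Define

$$\beta(s,\tau):=\alpha_1^{-1}\big(2\hat\beta(\alpha_2(s),\tau)\big),\qquad\sigma(s):=\alpha_1^{-1}(2\hat\sigma(s)).$$

Choose $R\in(0,r_0)$ such that $\max\{R,\alpha_2(R)\}\le r$ and $\beta(R,0)+\sigma(R)<r_0$.

Consider data as in (ii). As long as $\|x\|_X\le r_0$, Proposition 1 and (1) give (15), and hence $\|x\|_X<r_0$. By continuity, the norm cannot reach $r_0$ by time $t$. The continuation property gives existence up to $t$. This proves (ii).

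Equi-LiISS follows with

$$\beta_{t_0}(s,\tau):=\beta(s,G(t_0,t_0+\tau))+se^{-\tau},\qquad\alpha_0:=\beta(\cdot,0)+\mathrm{id}.$$

If $g_3\equiv1$, Lemma 3 allows $\gamma=\phi$. In case (iv), we use the second assertion of Proposition 1. This proves all the sufficiency statements.

For necessity, take $X=U=\mathbb R$, continuous inputs, and Carathéodory solutions of

$$\dot x=\big(-g_1(t)\theta_1(|x|)+g_2(t)\theta_2(|x|)\big)\operatorname{sgn}x+g_3(t)\phi(|u|).$$

This system belongs to $\mathscr S$, with $V=|x|$. Its solutions with nonnegative initial state solve (4) with $v=|u|$, so LiISS gives (11). Equi-LiISS also gives condition (a) of Proposition 2, for any $\delta<\min\{1,R\}$ with $\alpha_0(\delta)<1$. The two cases in (iii) give conditions (b) and (c), respectively. Proposition 2 completes the proof. ∎

**Remark 2.** As printed, [10, Theorem 1] allows $\vartheta_1=\vartheta_2$ and $g_1=g_2\equiv1$ in (2). In that case $\dot x=0$ with $V=x^2$ is a counterexample. If $\vartheta_2<\vartheta_1$ on some $(0,R']$, the theorem is a special case of Theorem 1, as we now check.

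Any nondecreasing $h\ge0$ that is positive on $\mathbb R_{>0}$ has the $1$-Lipschitz minorant

$$\theta_1(y):=\int_0^ye^{-s}\min\{1,h(s)\}\,ds\tag{16}$$

of class $\mathcal K$. Apply this to

$$h(y):=\min\big\{\vartheta_1(s)-\vartheta_2(s):\min\{\alpha_2^{-1}(y),R'\}\le s\le R'\big\}.$$

Then (2) gives (3) on $\{\|x\|_X\le R'\}$ with coefficients $(g_1,0,1)$, which satisfy (C1)–(C3). The iISS assertion of [10] follows from (iv) with $h=\vartheta_1\circ\alpha_2^{-1}$. If the dissipation inequality is known only for solutions starting at time zero, the same proof gives the estimates at $t_0=0$.

**Remark 3.** If all windows have length at most $\ell$, then $G(t_0,t)\ge(t-t_0)/\ell-1$, and the decay is uniform in $t_0$. Thus (iv) contains the stability assertion of [12, Corollary 1]. Estimate (15) is a local analogue of input-power-to-state stability [16], with intervals of fixed length replaced by windows.

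### 3.2 A converse theorem

The next result shows that the class of LiISS-LFs is large enough to detect equi-LiISS. Its proof combines the input penalty of [2] with the classical weighted sum of truncated functionals (see, e.g., [7]). The lack of uniform decay is absorbed into $g_1$.

**Theorem 2.** *Suppose that concatenations of solutions of (13) are solutions, and that the system is equi-LiISS with radius $R$ and gain $\gamma$. Then it admits an LiISS-LF with $g_1>0$, $g_2\equiv0$, $g_3\equiv1$, and $\phi=\gamma$.*

*Suppose in addition that each initial time, state of norm at most $R$, and input determine a unique maximal solution. Suppose also that, for every $T$, the maps $x(s)\mapsto x(t)$ have a common Lipschitz constant on this ball for $0\le s\le t\le T$ and $\int_s^t\gamma(\|u\|_U)\le R$. Then $V(t,\cdot)$ can be chosen Lipschitz, uniformly for $t$ in bounded sets.*

*Proof:* Choose $s_0=0$ and $s_{k+1}\ge s_k+1$ such that $\beta_{s_k}(R,s_{k+1}-s_k)\le2^{-k}$. Set $g_1:=1/(s_{k+1}-s_k)$ on $[s_k,s_{k+1})$. Then $(g_1,0,1)$ satisfies (C1)–(C3). Fix $r_0\in(0,R]$ with $\alpha_0(r_0)+\sigma(r_0)\le R$.

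For $n\ge1$, choose $0<\eta_n\le\delta_n\le r_0$ and an integer $k_n\ge1$ such that

$$\alpha_0(\delta_n)+\sigma(\delta_n)\le1/n,\qquad2^{-k_n}+\sigma(\eta_n)\le\delta_n.$$

Let $q_n(r):=(r-1/n)_+$ and $M_n:=R(k_n+3)$. For $\|\xi\|_X\le r_0$, define

$$V_n(s,\xi):=\sup\Big\{q_n(\|x(\tau)\|_X)+\int_s^\tau g_1q_n(\|x\|_X)-\frac{2M_n}{\eta_n}\int_s^\tau\gamma(\|u\|_U)\Big\}.$$

The supremum runs over solutions on intervals $[s,\tau]$ with $x(s)=\xi$ and energy $\int_s^\tau\gamma(\|u\|_U)\le\eta_n$. The trivial path with $\tau=s$ is always included.

By (14), these solutions have norm at most $R$. Let $s\in[s_j,s_{j+1})$ and $k:=\max\{j+1,k_n\}$. Applying (14) from $s_k$, and then from $s_{k+1}$, shows that $\|x\|_X\le1/n$ from time $s_{k+1}$ on. Since $\int_s^{s_{k+1}}g_1\le k_n+2$, the first two terms in the braces sum to at most $M_n$. They vanish if $\|\xi\|_X\le\delta_n$. Hence

$$q_n(\|\xi\|_X)\le V_n(s,\xi)\le M_n\min\{1,\|\xi\|_X/\delta_n\}.\tag{17}$$

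We claim that every solution on $[s,t]$ with $\|x\|_X\le r_0$ satisfies

$$V_n(t,x(t))+\int_s^tg_1q_n(\|x\|_X)-\frac{2M_n}{\eta_n}\int_s^t\gamma(\|u\|_U)\le V_n(s,x(s)).\tag{18}$$

By subdivision, we may assume that $\int_s^tg_1\le1$. Concatenate $x$ with any competitor for $V_n(t,x(t))$. If the total energy is at most $\eta_n$, the result is a competitor for $V_n(s,x(s))$. Otherwise, the expression in braces for the concatenation is at most $R+M_n-2M_n\le0\le V_n(s,x(s))$. This proves (18).

Choose $c_n>0$ with $\sum_n2c_nM_n/\eta_n\le1$, and put $V:=\sum_nc_nV_n$. By (17), inequality (1) holds with

$$\alpha_1:=\sum_nc_nq_n,\qquad\alpha_2(r):=r+\sum_nc_nM_n\min\{1,r/\delta_n\}.$$

By (18), $V$ is an LiISS-LF, with $\theta_1$ given by (16) for $h=\alpha_1\circ\alpha_2^{-1}$.

Finally, stopping a competitor at $s_{k+1}$ does not decrease its value. Under the additional hypotheses, $V_n(s,\cdot)$ is therefore a supremum of functions with a common Lipschitz constant $L_{n,T}$ for $s\le T$. It suffices to require also that $c_nL_{n,n}\le2^{-n}$. ∎

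### 3.3 Quadratic LiISS-LFs in Hilbert spaces

Let $X$ be a real Hilbert space, and consider classical solutions with the continuation property. The following result extends [10, Theorem 2], where $a_2\le Ma_1$ pointwise and $a_3\equiv0$.

**Corollary 1.** *Let $P(t)$ be self-adjoint and continuously differentiable, with $\eta_1\|x\|_X^2\le\langle P(t)x,x\rangle\le\eta_2\|x\|_X^2$ and $\eta_1>0$. Suppose that, along solutions,*

$$\langle\dot Px,x\rangle+2\langle Ax+F,Px\rangle\le-a_1\|x\|_X^2+a_2\big(\|x\|_X^{m_1}+\|x\|_X^{m_2}\big)+(1+a_3)\zeta(\|u\|_U),$$

*where $m_1,m_2>2$, $\zeta\in\mathcal K$, and the functions $a_i\ge0$ are locally integrable. If $\int_0^\infty a_1=\infty$ and, for some $M>0$ and $p>1$,*

$$\int_s^t(a_2+a_3^p)\le M\Big(1+\int_s^ta_1\Big),\qquad0\le s\le t,$$

*then system (13) is equi-LiISS.*

*Proof:* The functional $V:=\langle P(t)x,x\rangle$ is a Lyapunov candidate with $(g_1,g_2,g_3)=(a_1/\eta_2,a_2,1+a_3)$, $\theta_1=\mathrm{id}$, $\theta_2(r)=\sum_i(r/\eta_1)^{m_i/2}$, and $\phi=\zeta$. On windows, $\int_I(a_2+a_3^p)\le M(1+\eta_2)$. Since $(a_3-K)_+\le K^{1-p}a_3^p$, conditions (C1)–(C3) hold, and Theorem 1 applies. ∎

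## 4 Illustrative examples

### 4.1 An ODE with sign-changing damping and unbounded coefficients

Fix a continuous nonzero function $\varphi\ge0$ supported in $[0,1]$, and let $P_p(t):=\sum_{n\ge1}n^p\varphi(n^2(t-n))$. For $m>1$, $p_1\in(0,1]$, and $p_2,p_3>0$, consider

$$\dot x=-\big(\cos2\pi t+(1+t)^{-p_1}\big)x+P_{p_2}(t)|x|^{m-1}x+\big(1+P_{p_3}(t)\big)u.\tag{19}$$

The damping changes sign, and the other two coefficients are unbounded.

**Proposition 3.** *System (19) is LiISS if and only if $p_2\le2-p_1$ and $p_3<2-p_1$.*

*Proof:* The function $V=|x|$ is a Lyapunov candidate. For nonnegative data, (19) has the form (4) and satisfies condition (b) of Proposition 2. Hence LiISS is equivalent to (C1)–(C3). Condition (C1) clearly holds.

Every window $[s,t]$ satisfies $\int_s^t(1+\tau)^{-p_1}d\tau\le2$. Thus $1+t\le e^2(1+s)$ and $t-s\le2e^2(1+s)^{p_1}$. The $n$th pulse of $P_p$ has integral proportional to $n^{p-2}$, so

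$$\int_s^tP_p\le C(1+s)^{p+p_1-2}.$$

This gives (C2) when $p_2\le2-p_1$. Since $P_{p_3}$ is locally bounded, it also gives (C3) when $p_3<2-p_1$.

Conversely, $[n,n+\lfloor n^{p_1}\rfloor]$ is a window. On it, $P_p$ has integral at least $cn^{p+p_1-2}$ with some $c>0$, and is supported on a set of measure at most $n^{p_1-2}\to0$. Hence both inequalities are necessary. ∎

### 4.2 An exact criterion for parabolic PDEs with superlinear terms

Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^1$ boundary, and let $m>1$. Consider

$$\begin{aligned}\partial_tx-\operatorname{div}(a(\xi,t)\nabla x)+c(t)x&=b(t)|x|^{m-1}x+d(t)u&&\text{in }\Omega,\\a\,\partial_\nu x&=0&&\text{on }\partial\Omega.\end{aligned}\tag{20}$$

Here $a$ is measurable with $0<\underline a\le a\le\bar a$, the functions $b,c,d$ are continuous, and $b,d\ge0$.

Initial states belong to $L^\infty(\Omega)$, and inputs are piecewise continuous with values in $L^\infty(\Omega)$. Both are measured in the $L^2$ norm. We use weak solutions that are bounded on compact time intervals. The usual contraction argument gives a unique maximal solution, which continues as long as its $L^\infty$ norm is bounded and is nonnegative for nonnegative data.

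**Proposition 4.** *Define windows by $g_1:=c$, and put $g_3:=d$ and $\kappa:=N(m-1)/4$. System (20) is equi-LiISS in $L^2(\Omega)$ if and only if (C1) and (C3) hold and, for some constant $K$,*

$$\int_Ib\le K\min\{1,|I|\}^{\kappa}\qquad\text{for every window }I.\tag{21}$$

Let $S(t,s)$ be the evolution family of $\partial_tx=\operatorname{div}(a\nabla x)$ with the same boundary condition. We use the following standard facts (see, e.g., [17]). The operators $S(t,s)$ preserve positivity and constants, are contractions on every $L^p$, and satisfy

$$\|S(t,s)\|_{L^p\to L^r}\le C\min\{1,t-s\}^{-\frac N2(\frac1p-\frac1r)},\qquad1\le p\le r\le\infty.\tag{22}$$

The proof of Proposition 4 requires a space-time estimate. We obtain it by the $TT^*$ argument familiar from Strichartz estimates (see [18]), using the primitive of the source coefficient as the time variable. Set $q:=m+1$ and $q':=q/m$.

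**Lemma 5.** *Let $\tilde b\ge0$ be continuous on $[s,t]$, and suppose that*

$$Q(\tau,\tau'):=\int_\tau^{\tau'}\tilde b\le K'\min\{1,\tau'-\tau\}^\kappa,\qquad s\le\tau\le\tau'\le t.$$

*For bounded measurable $h$ on $\Omega\times[s,t]$, write*

$$\|h\|_{(p)}:=\Big(\int_s^t\|h(\tau)\|_p^p\,\tilde b(\tau)\,d\tau\Big)^{1/p},\qquad\mathcal Th(\tau'):=\int_s^{\tau'}S(\tau',\tau)h(\tau)\tilde b(\tau)\,d\tau.$$

*Then, for $s'\in[s,t]$ and $\psi\in L^\infty(\Omega)$,*

$$\|\mathcal Th\|_{(q)}+\|\mathcal Th(t)\|\le C\|h\|_{(q')},\qquad\|\mathbf 1_{[s',t]}S(\cdot,s')\psi\|_{(q)}\le C\|\psi\|,$$

*where $C$ depends only on $K'$, $m$, and the constant in (22).*

*Proof:* Since $\frac N2(\frac1{q'}-\frac1q)=2\kappa/q$, estimate (22) gives

$$\|S(\tau',\tau)\|_{L^{q'}\to L^q}\le CQ(\tau,\tau')^{-2/q}.\tag{23}$$

Since $q>2$, the Hardy–Littlewood–Sobolev inequality [19, Theorem 4.3] states that the kernel $|\tau-\tau'|^{-2/q}$ defines a bounded bilinear form on $L^{q'}(\mathbb R)$. The map $\tau\mapsto Q(s,\tau)$ carries $\tilde b\,d\tau$ to Lebesgue measure on an interval, and it is injective outside a $\tilde b\,d\tau$-null set. Therefore

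$$\iint_{s<\tau<\tau'<t}\frac{\|h_1(\tau)\|_{q'}\|h_2(\tau')\|_{q'}}{Q(\tau,\tau')^{2/q}}\,\tilde b(\tau)\tilde b(\tau')\,d\tau\,d\tau'\le C\|h_1\|_{(q')}\|h_2\|_{(q')}.\tag{24}$$

The bound on $\|\mathcal Th\|_{(q)}$ follows from (23), (24), and duality.

For $\tau<\tau'$, contractivity gives

$$|\langle S(t,\tau)h(\tau),S(t,\tau')h(\tau')\rangle|\le\|S(\tau',\tau)h(\tau)\|_q\|h(\tau')\|_{q'}.$$

Expanding $\|\mathcal Th(t)\|^2$ and using (23) and (24) proves the second bound.

For $s'\le\tau<\tau'$, we use $Q(s',\tau')\ge Q(\tau,\tau')$ to obtain

$$|\langle S(\tau,s')^*h(\tau),S(\tau',s')^*h(\tau')\rangle|\le\|h(\tau)\|_{q'}\|S(\tau',s')^*h(\tau')\|_q\le C\frac{\|h(\tau)\|_{q'}\|h(\tau')\|_{q'}}{Q(\tau,\tau')^{2/q}}.$$

By (24), $\|\int_{s'}^tS(\tau,s')^*h(\tau)\tilde b(\tau)\,d\tau\|\le C\|h\|_{(q')}$. This is the dual form of the last bound. ∎

*Proof of Proposition 4:* For a given $s$, the function $z(t):=e^{\int_s^tc}x(t)$ satisfies

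$$z(t)=S(t,s')z(s')+\int_{s'}^tS(t,\tau)\big(\tilde b|z|^{m-1}z+f\big)(\tau)\,d\tau,\qquad s\le s'\le t,\tag{25}$$

where $\tilde b(\tau):=e^{-(m-1)\int_s^\tau c}\,b(\tau)$ and $f(\tau):=e^{\int_s^\tau c}\,d(\tau)u(\tau)$.

**Sufficiency.** Take $\gamma,\omega$ from Lemma 3 with $\phi=\mathrm{id}$. Fix $t_0\le T$, and put $\Delta:=\omega([\|u\|]_{t_0,T})$. Suppose that the solution exists at $s:=t_k\le T$, and let $D:=\|x(s)\|+e\Delta$. By (7),

$$\|z(s)\|+\int_{I_k\cap[t_0,T]}\|f\|\le D.$$

Each subinterval of $I_k$ satisfies $\int c\le B+1$, so it can be cut into at most $B+2$ windows. By (7) and (21), Lemma 5 applies on $I_k$ with $K'=(B+2)e^{(m-1)B}K$.

For $t\in I_k\cap[t_0,T]$ in the interval of existence, let $Z(t)$ be the norm $\|z\|_{(q)}$ taken over $[s,t]$. Since $mq'=q$, Lemma 5, (25), and Minkowski's inequality give

$$Z(t)\le C_1\big(D+Z(t)^m\big),\qquad\|z(t)\|\le D+C_1Z(t)^m.$$

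The function $Z$ is continuous, $Z(s)=0$, and $m>1$. Hence there is $D_0>0$, independent of $t_0$, $T$, and $k$, such that $D\le D_0$ implies

$$Z(t)\le2C_1D,\qquad\|z(t)\|\le2D.\tag{26}$$

Next we exclude blow-up in $L^\infty$. Let $M$ be the supremum of $\|z\|_\infty$ over a compact interval of existence $[s,t']\subset I_k\cap[t_0,T]$, and let $t\in[s,t']$. If $M^{m-1}Q(s,t)\le1/4$, take $s'=s$ in (25). Otherwise, choose $s'$ with $M^{m-1}Q(s',t)=1/4$. In this case (22) gives

$$\|S(t,s')\|_{L^2\to L^\infty}\le CQ(s',t)^{-1/(m-1)}=C_2M.$$

In both cases, (25) and (26) yield

$$\|z(t)\|_\infty\le\|z(s)\|_\infty+2C_2DM+\tfrac14M+\int_{I_k}\|f\|_\infty.$$

Decrease $D_0$ so that $2C_2D_0\le1/4$. Then $M\le2\big(\|z(s)\|_\infty+\int_{I_k}\|f\|_\infty\big)$, independently of $t'$. The solution therefore exists on all of $I_k\cap[t_0,T]$.

By (7) and (26), $y:=\|x\|$ satisfies (8) with

$$r_1=D_0/e,\qquad\rho(r)=2r/e,\qquad\Lambda=2e^{B+1}.$$

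Suppose that $\|x(t_0)\|,\Delta\le r_2$. Applying Lemma 4 successively on the intervals $[t_0,t_k]$ shows that $D\le D_0$ at every step, so the solution exists up to $T$. Lemma 4 on $[t_0,T]$ then gives (15). Equi-LiISS follows as in Theorem 1.

**Necessity.** Nonnegative, spatially constant data reduce (20) to (4), with $g_2=b$, $\theta_1=\phi=\mathrm{id}$, and $\theta_2(r)=r^m$. Equi-LiISS gives (11) and condition (a) of Proposition 2, so (C1)–(C3) hold. In view of (C2), it remains to prove (21) for all sufficiently short windows $I=[s,t]$. We adapt the classical Jensen argument for blow-up (cf. [20,21]).

Let $\psi$ be a fixed smooth nonnegative bump function, centered at a point of $\Omega$ and rescaled to radius $C_3|I|^{1/2}$. Choose $C_3$, independently of $I$, so large that

$$(\bar a|I|/2)^{1/2}\|\nabla\psi\|\le\tfrac12\|\psi\|.$$

For small $|I|$, the support of $\psi$ lies in $\Omega$. The energy identity gives $\int_s^t\int_\Omega a|\nabla S(\tau,s)\psi|^2\le\|\psi\|^2/2$. Testing the linear equation with $\psi$ and using the Cauchy–Schwarz inequality, we obtain

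$$\langle S(t,s)\psi,\psi\rangle\ge\|\psi\|^2-(\bar a|I|/2)^{1/2}\|\psi\|\|\nabla\psi\|\ge\tfrac12\|\psi\|^2.\tag{27}$$

Take $u=0$ and $x(s)=R\psi/\|\psi\|$, where $R$ is the radius in Definition 1. The solution exists on $I$ and is nonnegative. Put

$$w(\tau):=\langle S(t,\tau)z(\tau),\psi\rangle/\|\psi\|_1.$$

The functional $h\mapsto\langle S(t,\tau)h,\psi\rangle/\|\psi\|_1$ is positive and maps $1$ to $1$. Hence (25) and Jensen's inequality give $\dot w\ge\tilde bw^m$. By (27),

$$w(s)\ge\frac{R\|\psi\|}{2\|\psi\|_1}=c_1|I|^{-N/4},$$

with $c_1>0$ independent of $I$. Since $w(t)$ is finite,

$$(m-1)\int_I\tilde b\le w(s)^{1-m}\le c_1^{1-m}|I|^\kappa.$$

Finally, $\tilde b\ge e^{-(m-1)(B+1)}b$ on $I$, which proves (21). ∎

**Remark 4.** If $b,c,d$ are positive constants, (21) holds exactly when $\kappa\le1$, that is, when $m\le1+4/N$. This is the known critical exponent for the Cauchy problem in $L^2$ [20]. For $m>1+4/N$, the last argument with $s=0$ produces smooth initial states of arbitrarily small $L^2$ norm whose solutions blow up in finite time. LiISS then fails even at time zero.

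The range stated in [10, Proposition 3] is $m>1$ for $N\le2$ and $1<m\le N/(N-2)$ for $N\ge3$. For (20) with such coefficients, it must be reduced to $m\le1+4/N$ when $N\le3$, and it can be enlarged to that range when $N\ge5$.

## 5 Conclusion

For Lipschitz rates and a higher-order destabilizing term, conditions (C1)–(C3) describe exactly the coefficients for which the Lyapunov inequality (3) guarantees equi-LiISS. They allow sign-changing dissipation and unbounded coefficients in both the superlinear term and the input term. For systems with the continuation and concatenation properties, the corresponding functionals exist if and only if the system is equi-LiISS. For the parabolic equation (20), the same windows yield an exact criterion in $L^2$, in which diffusion enters through the factor $\min\{1,|I|\}^{N(m-1)/4}$.

Two questions remain open here. One is an explicit criterion for LiISS from time zero with an unrestricted gain when condition (b) of Proposition 2 fails; Remark 1 shows that it must differ from (C1)–(C3). The other is the analogue of Proposition 4 for boundary inputs.
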